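# Sharp Regret and Optimal Burn-In for Dynamic Assortment Optimization with Changing Contextual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment optimization over $T$ periods under a multinomial logit (MNL) model with $d$-dimensional features, capacity $K$, and attraction weights in $[1/\rho,\rho]$. Chen, Wang and Zhou bounded the regret by a main term of order $d\sqrt T\log T$ plus a burn-in term growing as $d^2\rho^4K^2$. We show that $\rho$ and $K$ affect the optimal regret only through their ratio. For adversarial features and revenues, a polynomial-time policy has regret
$$O\Big(\sqrt{dTL}+\min\{1,\rho/K\}\cdot\min\{T,d\sqrt{TL}\}\Big),$$
plus a burn-in term $\tilde O(d^2\rho/K)$ that is absent when $\rho\le K$. Here $L$ is the logarithm of the horizon times the scale of the problem. Under mild conditions on that scale, we prove a lower bound matching the display up to a universal constant, including the factor $\sqrt L$. A second lower bound shows that the burn-in term is optimal up to logarithms when $d\gtrsim\log^2(\rho/K)$. The policy adds two logarithmic barriers to the sales-based linear program and rounds the solution.

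**Keywords:** dynamic assortment optimization, contextual information, minimax regret, log-determinant barrier, dependent rounding.

## 1 Introduction

A retailer with limited display space has to decide which products each customer will see. Preferences are usually unknown at the start of a season, and the attributes that drive them keep changing. Chen, Wang and Zhou (2020) modeled this by an MNL model in which product $j$ has attraction weight $u_{tj}=\exp\{v_{tj}^\top\theta_0\}$ at time $t$. The feature vector $v_{tj}\in\mathbb R^d$ is observed and $\theta_0$ is unknown. Their main theorem bounds the regret of an upper confidence bound (UCB) policy by
$$O\Big(d\sqrt T\log(\lambda_0^{-1}\rho\nu TK)+d^2\lambda_0^{-2}\rho^4\nu^2K^2\log T\Big).\tag{1}$$
Here $\nu$ bounds the feature norms and $\rho$ bounds ratios of choice probabilities. During an initial phase the features must be i.i.d., with second-moment matrix having smallest eigenvalue at least $\lambda_0$.

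Both terms of (1) matter. In online retail a single product is rarely bought, so $\rho$ is large, and the second ("burn-in") term can dominate for a whole season. In this paper we replace both terms by optimal ones and drop the stochastic assumption.

Our first contribution is a policy, Barrier-MNL, with the regret stated in the abstract (Theorem 1). Its main term is smaller than that of UCB policies by at least a factor $\sqrt{\log T}$, and it decreases further once $K$ exceeds $\rho$. Its burn-in term decreases with $K$. A version that does not know $\rho$, and needs no upper bound on the weights, has the same main term and burn-in $\tilde O(d^2(1+\rho/K))$.

Our second contribution is a pair of lower bounds (Theorem 2). With Theorem 1 they determine the minimax regret up to universal constants: at all horizons when $\rho\le K$, and at long horizons when $\rho>K$. At the remaining horizons they determine it up to logarithms, provided $d\gtrsim\log^2(\rho/K)$.

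Our third contribution is computational. The policy never enumerates assortments and runs in polynomial time (Proposition 1).

### 1.1 Related work

Later work on this model includes Oh and Iyengar (2021) and Perivier and Goyal (2022). The best general bounds we know of are due to Lee and Oh (2024, 2025). They are $\tilde O(d\sqrt T+d^2/\kappa)$, where $\kappa$ is the smallest product of a purchase probability and the no-purchase probability. For unit features and $\|\theta_0\|_2\le B$, their worst-case main term is $d\sqrt T\log(BT)$, and $1/\kappa=O(K^2e^{3B})$. Our burn-in coefficient in that setting is at most $1+e^B/K$.

Some known bounds adapt to quantities that ours do not. Lee and Oh (2025) adapt to the revenue variance. Zhang et al. (2026) obtain $\tilde O(\sqrt{dT\log N}+d^2/\kappa)$ for $N$ products. Zhang and Luo (2024) avoid $\kappa$ at the price of polynomial dependence on $N$. Like (1), our results are worst-case and uniform in $N$. Cai et al. (2026) obtain a $\sqrt{T\log T}$ dependence on the horizon in a related model with prices and Poisson arrivals.

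As for lower bounds, Chen, Wang and Zhou (2020) proved $\Omega(d\sqrt T/K)$. Long transient phases in logistic bandits were studied by Dong, Ma and Van Roy (2019) and by Abeille, Faury and Calauzènes (2021).

Lee and Oh (2024) state lower bounds $\Omega(d\sqrt{T/K})$ for equal revenues and $\Omega(d\sqrt T)$ for general revenues, with unit norms and unit no-purchase weight. Theorem 1 is incompatible with these rates holding uniformly in $d$ and $K$. That setting has $\rho=e$, and for $K\asymp\sqrt d$ and $T$ polynomial in $d$ we get $O(\sqrt{dT\log d})$. Part of the gain comes from comparisons within an assortment. Offering $K$ copies of one product gives Fisher information $O(1/K)$ about its utility. Offering $K/2$ copies each of two products gives information $\Omega(1)$ about their difference.

We build on several existing techniques.

- The reduction of bandit problems to online estimation follows Foster and Rakhlin (2020) and Foster et al. (2021). The log-determinant barrier is from Foster et al. (2020), and Zhang and Luo (2024) used an item-wise log barrier for MNL.
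- The sales-based program is due to Gallego, Ratliff and Shebalov (2015) and Davis, Gallego and Topaloglu (2013).
- Our analysis of the tempered posterior is standard (Zhang, 2006). Replacing a posterior by a central point goes back to Gilad-Bachrach, Navot and Tishby (2004) in classification.
- Our treatment of uncertain products resembles the adaptive warm-up of Lee and Oh (2025), and we count them by the argument of Russo and Van Roy (2013).
- The use of many phases to force a logarithm into a lower bound is due to Li, Wang and Zhou (2019).

The main new ingredients are Lemmas 3–5 and the burn-in instance in Section 4.1.3.

### 1.2 Notations and paper organization

The relations $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes a universal constant that may change between lines. We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. We use the standard inequalities $\mathrm{TV}\le H$ and $H^2\le\min\{2,\mathrm{KL}\}$.

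Section 2 gives the model. Section 3 presents the policy and its regret, Section 4 the lower bounds, and Section 5 the implementation. Section 6 concludes. All lemmas are proved in the supplementary material after the references.

## 2 The problem setup

At time $t\in[T]$ the retailer observes features $v_{tj}\in\mathbb R^d$ and revenues $r_{tj}\in[0,1]$ for $j\in[N]$. These may depend arbitrarily on the past. The retailer offers $S_t\subseteq[N]$ with $|S_t|\le K$ and observes a choice $i_t\sim p_{\theta_0,t}(\cdot|S_t)$, where
$$p_{\theta,t}(j|S)=\frac{\exp\{v_{tj}^\top\theta\}}{1+\sum_{k\in S}\exp\{v_{tk}^\top\theta\}},\qquad j\in S\cup\{0\},$$
with $v_{t0}=0$ and $r_{t0}=0$. Let $R_t(S)=\sum_{j\in S}r_{tj}\,p_{\theta_0,t}(j|S)$, and let $S_t^*$ maximize $R_t$ over $|S|\le K$. The regret is
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\big[R_t(S_t^*)-R_t(S_t)\big].$$

## 3 A Barrier-MNL policy and its regret

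Given bounds $\nu$ and $B$ on the norms of the features and of $\theta_0$, put
$$L=\log\big(3T(1+\nu B)\big),\qquad \eta=\min\{1,d\sqrt{L/T}\},\qquad \ell_t(\theta)=-\sum_{s\le t}\log p_{\theta,s}(i_s|S_s),$$
and let $\Theta_0=\{\theta:\|\theta\|_2\le B\}$. The policy uses two known tools.

*Central points.* Call a point *central* for a distribution if every closed halfspace containing it has mass at least $1/4$. The mean of a log-concave distribution is central, since such halfspaces have mass at least $1/e$ (Lovász and Vempala, 2007).

*Dependent rounding* (Srinivasan, 2001; Gandhi et al., 2006). Take a vector with entries in $[0,1]$ and an integer sum. Repeatedly pick two fractional entries and move mass between them at random, preserving expectations, so that one becomes integral. The resulting $0/1$ vector has the same sum, the prescribed marginals, and nonpositive pairwise covariances. For a vector with sum at most $K$, we first add a dummy entry that raises the sum to its ceiling.

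The policy has a *screening* version, which does not use $\rho$, and a *clipping* version for known $\rho\le K$.

---

**Algorithm 1 (Barrier-MNL).** For $t=1,\dots,T$:

1. **Likelihood set.** Compute $\underline\ell$ with $0\le\underline\ell-\min_{\Theta_0}\ell_{t-1}\le1$, and let
$$\Theta_t=\{\theta\in\Theta_{t-1}:\ell_{t-1}(\theta)\le\underline\ell+10dL\}.$$
The clipping version also imposes $\max_j|v_{tj}^\top\theta|\le1+\log\rho$ in the definition of $\Theta_t$. If $\Theta_t$ has zero volume, offer $\emptyset$ from now on.

2. **Estimate.** Let $\mu_t$ have density proportional to $e^{-\ell_{t-1}/2}$ on $\Theta_t$. Take a central point $\hat\theta_t\in\Theta_t$ of $\mu_t$. Put $\hat u_j=\exp\{v_{tj}^\top\hat\theta_t\}$ and $\hat W(S)=1+\sum_{j\in S}\hat u_j$.

3. **Weights.** Put $a_0=1$.
   - *Screening.* The width of product $j$ is $\max_{\theta,\theta'\in\Theta_t}v_{tj}^\top(\theta-\theta')$. Let the set $U_t$ of *uncertain* products contain all products of width above $1$ and none of width at most $1/2$. Put $a_j=0$ for $j\in U_t$ and $a_j=\min\{1,\hat u_j\}$ otherwise.
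   - *Clipping.* Put $U_t=\emptyset$ and $a_j=1/\rho$ for $j\in[N]$.

   In both versions, with $\max\emptyset=0$, set
$$\gamma_t=\max_{j\in[N]\setminus U_t}\min\{1,1/(Ka_j)\},\qquad \varepsilon_t=\sqrt{dL/T}+\gamma_t\eta.$$

4. **Barrier program.** Let $\phi_j=(v_{tj},1)$ for $0\le j\le N$. Regard $M(y)=\sum_{j=0}^Na_jy_j\phi_j\phi_j^\top$ as an operator on $\mathrm{span}\{\phi_j:a_j>0\}$, which has dimension $d'\le d+1$. Define
$$\mathcal Y=\Big\{y:\ y_0+\sum_{j\ge1}\hat u_jy_j=1,\quad 0\le y_j\le y_0,\quad \sum_{j\ge1}y_j\le Ky_0\Big\},$$
$$\Phi(y)=\sum_{j\ge1}r_{tj}\hat u_jy_j+\frac2K\sum_{j\in U_t}y_j+\varepsilon_t\log y_0+\frac{\varepsilon_t}{d'}\log\det M(y).$$
Find $y\in\mathcal Y$ with $\Phi(y)$ finite and
$$\langle\nabla\Phi(y),y'-y\rangle\le\varepsilon_t/(2K)\quad\text{for all }y'\in\mathcal Y.\tag{2}$$

5. **Offer.** Put $x_j=y_j/y_0$ and $\bar W=1/y_0$. Let $q^0_t$ be the law of the set obtained by dependent rounding of $(x_j)_{j\in[N]}$. Draw $S_t$ from
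$$q_t(S)=q_t^0(S)\hat W(S)/\bar W.$$

---

Since $\bar W=\mathbb E_{q_t^0}\hat W(S)$, $q_t$ is a probability distribution. The first term of $\Phi$ is its estimated revenue. The second term rewards showing uncertain products. The barrier $\log y_0$ keeps no-purchase events frequent enough to locate the optimal revenue level. The determinant makes the policy explore differences between products that compete for a slot.

### 3.1 Regret analysis

We make two assumptions.

- **(A1)** $\|v_{tj}\|_2\le\nu$ for all $t,j$, and $\|\theta_0\|_2\le B$.
- **(A2)** $1/\rho\le u_{tj}\le\rho$ for all $t,j$, where $\rho\ge1$.

Both follow from the assumptions behind (1). The ratio condition of Chen, Wang and Zhou, applied to singletons, gives (A2). Their stochastic condition then gives $\lambda_0\|\theta_0\|_2^2\le\mathbb E(v^\top\theta_0)^2\le\log^2\rho$, so one may take $B=\lambda_0^{-1/2}\log\rho$.

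Define
$$\gamma=\min\{1,\rho/K\},\qquad \mathcal R=\sqrt{dTL}+\gamma\min\{T,d\sqrt{TL}\}.$$

**Theorem 1.** *Assume (A1). The following hold for all $d,N,K,T\ge1$.*

*(a) If $u_{tj}\ge1/\rho$ for all $t,j$, the screening version satisfies*
$$\mathrm{Regret}\lesssim\mathcal R+(1+\rho/K)\,d^2L\log(2+\nu B).$$

*(b) If (A2) holds and $\rho\le K$, the clipping version satisfies $\mathrm{Regret}\lesssim\mathcal R$.*

The main term is at most $2d\sqrt{TL}$, whereas the logarithm in (1) lies outside the square root. The burn-in coefficient $\lambda_0^{-2}\rho^4\nu^2K^2$ becomes $\rho/K$ up to logarithms, and it disappears for known $\rho\le K$.

To compare with later bounds, note that $u_{tj}\ge\kappa$, and that $\kappa\le1/(4K)$ when $N\ge K$. Part (a) therefore improves the burn-in term $d^2/\kappa$ by at least a factor of order $K$, up to logarithms.

### 3.2 Proof of Theorem 1

The proof has four steps. We bound the cumulative estimation error, show that rounding preserves information, bound the regret of one period, and count the uncertain products offered. We may assume $dL\le T$, since otherwise $\mathcal R\ge T$. Hence $\varepsilon_t\le2$.

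#### 3.2.1 Analysis of the estimator

Write $H_t^2(\theta|S)=H^2\big(p_{\theta,t}(\cdot|S),p_{\theta_0,t}(\cdot|S)\big)$, and define
$$h_t=\int H_t^2(\theta|S_t)\,\mathrm d\mu_t(\theta),\qquad I_t=\mathbb E_{S\sim q_t}H_t^2(\hat\theta_t|S).$$
Both are set to zero if $\Theta_t$ has zero volume.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $t$,*
$$\theta_0+e^{-L}(\Theta_0-\theta_0)\subseteq\Theta_t\qquad\text{and}\qquad\sup_{\theta\in\Theta_t}\sum_{s<t}H_s^2(\theta|S_s)\le19dL.$$

**Lemma 2.** $\mathbb E\sum_th_t\le10dL$.

The barrier program needs a single MNL model, not a mixture. The next lemma supplies one at a constant cost that does not depend on $\rho$ or $K$.

**Lemma 3.** *If $\hat\theta$ is central for $\mu$, then $H_t^2(\hat\theta|S)\lesssim\int H_t^2(\theta|S)\,\mathrm d\mu(\theta)$ for every $S$.*

Lemmas 2 and 3 give
$$\mathbb E\sum_{t=1}^TI_t\lesssim dL.\tag{3}$$

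#### 3.2.2 Analysis of the rounding

Call period $t$ *regular* if $\Theta_t$ has positive volume and contains $\theta_0$. Regularity is determined before $S_t$ is drawn, and on $\mathcal E$ every period is regular. Put $f_j=v_{tj}^\top(\theta_0-\hat\theta_t)$ and $u_{t0}=\hat u_0=1$.

In a regular period, screening gives $|f_j|\le1$ for $j\notin U_t$. Clipping gives $\hat u_j\ge1/(e\rho)$ and $|f_j|\le1+2\log\rho$. In both versions it follows that
$$a_j\le\min\{1,\ e\,u_{tj},\ e\,\hat u_j\}\qquad\text{and}\qquad\gamma_t\le e\gamma.\tag{4}$$
Let $\bar V=\min_c\sum_{j=0}^Nx_ja_j(f_j-c)^2$, and let $\bar f$ be the minimizing $c$.

**Lemma 4.** *There is a universal $c_1\in(0,1/8]$ such that $\bar WI_t\ge c_1\min\{1,\bar V\}$ in every regular period.*

#### 3.2.3 Analysis of the barrier program

**Lemma 5.** *In every regular period,*
$$R_t(S_t^*)-\mathbb E_{q_t}R_t(S)\lesssim\varepsilon_t+\frac{I_t}{\varepsilon_t}+\min\Big\{\gamma_t,\frac{d\gamma_t^2I_t}{\varepsilon_t}\Big\}+\frac1K\mathbb E_{q_t}\big[|S\cap U_t|\,p_{\theta_0,t}(0|S)\big].$$

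The idea is as follows. Condition (2) assigns a score to each product. Products with score above $2/K$ are offered together with probability at least $1/2$ under $q^0_t$. Their total error is thus observed directly, and the barrier $\log y_0$ absorbs it with no factor of $d$. Only products with score at most $2/K$ need the determinant, and their small scores produce the factor $\gamma_t^2$.

#### 3.2.4 Counting uncertain products

**Lemma 6.** *On $\mathcal E$, the screening version satisfies*
$$\sum_t|S_t\cap U_t|\,p_{\theta_0,t}(0|S_t)\lesssim\max\{\rho,K\}\,d^2L\log(2+\nu B).$$

We now sum Lemma 5 over regular periods and take expectations. The event $\mathcal E^c$ contributes $O(1)$.

- By (4), $\sum_t\varepsilon_t\le\sqrt{dTL}+e\gamma\eta T\lesssim\mathcal R$.
- By (3) and $\varepsilon_t\ge\sqrt{dL/T}$, we have $\mathbb E\sum_tI_t/\varepsilon_t\lesssim\sqrt{dTL}$.
- If $\eta=1$, the third terms sum to at most $e\gamma T\lesssim\mathcal R$. If $\eta<1$, then $\varepsilon_t\ge\gamma_t\eta$ bounds their expected sum by $(e\gamma d/\eta)\,\mathbb E\sum_tI_t\lesssim\gamma d\sqrt{TL}\le\mathcal R$.
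- The last terms vanish under clipping. Under screening, Lemma 6 bounds their expected sum by the burn-in term in (a).

This proves Theorem 1. $\square$

## 4 Lower bound

Let $\mathrm{Regret}^*$ denote the minimax regret over all $N$ and all instances satisfying (A1) and (A2), with $d,K,T,\rho,\nu,B$ known to the policy.

**Theorem 2.** *Let $d\ge2$, $T\ge625$, $\rho\ge e$ and $\nu B\ge6\log\rho$.*

*(a) If $d\le\max\{\nu B,T^{1/4}\}$, then $\mathrm{Regret}^*\gtrsim\min\{T,\mathcal R\}$.*

*(b) There is a universal $C_0$ such that, if $\rho\ge1000K$ and $d\ge C_0\log^2(\rho/K)$, then*
$$\mathrm{Regret}^*\gtrsim\min\Big\{T,\ \frac{d^2\rho}{K\log^4(\rho/K)}\Big\}.$$

The hard feature sequences are fixed in advance. They also satisfy the pairwise ratio condition of Chen, Wang and Zhou with the same $\rho$. Theorems 1 and 2 together give the following.

**Corollary 1.** *Assume the conditions of Theorem 2(a).*

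1. *If $\rho\le K$, or if $T\ge(\rho/K)^2d^2L\log^2(2+\nu B)$, then $\mathrm{Regret}^*\asymp\min\{T,\mathcal R\}$.*
2. *If $\rho>K$ and $d\ge C_0\log^2(\rho/K)$, then $\mathrm{Regret}^*$ equals $\min\{T,\ d\sqrt T+d^2\rho/K\}$ up to logarithmic factors.*

For $K<\rho<1000K$, the second claim follows from Theorem 2(a), because $\min\{T,d^2\}\le d\sqrt T$.

### 4.1 Proof of Theorem 2

After rescaling, (A1) only requires $\|\theta_0\|_2\max_{t,j}\|v_{tj}\|_2\le D:=\nu B$. We first encode about $L$ independent problems in the digits of $\theta_0$. We then use this encoding once for each term of $\mathcal R$. A separate instance gives part (b).

#### 4.1.1 A multi-scale construction

Put $m=d-1$ and $n=\lfloor\frac14\log_5(DT)\rfloor$, so that $n\ge1$ and $n\asymp L$. Draw $\xi$ uniformly from $\{\pm1\}^{n\times m}$, with rows $\xi_k$. Set
$$\vartheta_k=\sum_{l\le k}3^{-l}\xi_l,\qquad\theta_0=(\vartheta_n,\sqrt m),\qquad\zeta_k=3^k(\vartheta_n-\vartheta_{k-1}).$$
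Then $|\zeta_{ki}-\xi_{ki}|\le1/2$.

Time is divided into $n$ phases, truncated at $T$. In phase $k$, a product of *type* $(x,b)\in\mathbb R^m\times\mathbb R$ has the feature vector
$$v=\Big(3^kx,\ \frac{b-3^kx^\top\vartheta_{k-1}}{\sqrt m}\Big),\qquad\text{so that}\qquad v^\top\theta_0=b+x^\top\zeta_k.$$
The types will not depend on $\xi$.

**Lemma 7.** *Under the conditions of part (a), (A1) holds if all types satisfy $|b|\le\log\rho$ and $\sqrt m\|x\|_2\le\frac13\min\{\sqrt m,\ m\sqrt{n/T}\}$.*

**Lemma 8.** *Fix $i$. Suppose that all types have $|x_i|\le\delta\le1/(3\sqrt{n_1})$, and that types with $x_i\ne0$ occur in at most $n_1$ periods of each phase. Then any guess of $\xi_{ki}$ made during phase $k$, possibly randomized, is wrong with probability at least $1/4$.*

#### 4.1.2 The two main terms

*The term $\gamma\min\{T,d\sqrt{TL}\}$.* Let each phase have $n_1=\lceil T/n\rceil$ periods, and put
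$$\delta=\tfrac13\min\{1/m,\ n_1^{-1/2}\},\qquad\rho_1=\min\{\rho,eK\},\qquad b=\tfrac12-\log\rho_1.$$
For each $x\in\{\pm\delta\}^m$, provide $K$ products of type $(x,b)$ and revenue $1$. Lemmas 7 and 8 apply, and all weights lie in $[1/\rho_1,e/\rho_1]\subseteq[1/\rho,1]$.

The optimal assortment in phase $k$ consists of the $K$ products with $x=\delta\xi_k$. Let $u^*$ be their weight. A product with $h$ wrong signs has weight at most $u^*-\delta h/\rho_1$. An empty slot, read as the all-plus sign vector, obeys the same bound, because $u^*\ge\delta m/\rho_1$.

Write $u(S)$ for the total weight of $S$. Since $1+u(S)\le2eK/\rho_1$,
$$R_t(S_t^*)-R_t(S_t)=\frac{u(S_t^*)-u(S_t)}{(1+u(S_t^*))(1+u(S_t))}\ge\frac{\rho_1\delta}{4e^2K}\sum_{i=1}^m\mathrm{err}_{ti}.$$
Here $\mathrm{err}_{ti}$ is the fraction of the $K$ slots whose $i$th sign is wrong. Lemma 8, applied to the sign of a random slot, gives $\mathbb E\,\mathrm{err}_{ti}\ge1/4$. Since $\rho_1/K\ge\gamma$, the regret is at least of order $\gamma\delta mT\asymp\gamma\min\{T,d\sqrt{TL}\}$. For $K=1$ we have $\gamma=1$, so this already proves (a).

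*The term $\min\{T,\sqrt{dTL}\}$, for $K\ge2$.* Let each phase consist of $m$ blocks of $n_1=\lceil T/(nm)\rceil$ periods, and put $\delta=1/(3\sqrt{n_1})$. In block $i$ there are two products. Product 1 has type $(\delta\mathbf e_i,0)$ and revenue $1$. Product 2 has type $(0,0)$ and revenue $1/2$. Lemmas 7 and 8 apply again.

The weight $u=e^{\delta\zeta_{ki}}$ of product 1 lies in $[e^{-1/2},e^{1/2}]$, and
$$R_t(\{1\})-R_t(\{1,2\})=\frac{u-1}{2(1+u)(2+u)}.$$
This difference has the sign of $\xi_{ki}$ and magnitude of order $\delta$. The assortments $\emptyset$ and $\{2\}$ have regret of order one. Read $S_t=\{1\}$ as the guess $+1$ and any other offer as $-1$. By Lemma 8, the regret is at least of order $\delta T\asymp\min\{T,\sqrt{dTL}\}$.

Taking the larger of the two bounds proves (a).

#### 4.1.3 The burn-in term

Put $\Lambda=\log(\rho/K)$, $Q=\lceil128\Lambda\rceil$, $m=\lfloor(d-1)/Q\rfloor$ and $\delta=\Lambda/m$. For $C_0$ large, $m\ge\Lambda$ and $m\asymp d/\Lambda$. Draw $\xi$ uniformly from $[Q]^m$. For each word $x\in[Q]^m$, provide $K$ products with revenue $1$ and weight
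$$\rho^{-1}\exp\big\{\delta\cdot|\{i:x_i=\xi_i\}|\big\}\in[1/\rho,1/K].$$
To realize these weights, let $\iota(x)\in\{0,1\}^{mQ}$ be the one-hot encoding of $x$. Take $v=(\iota(x),\sqrt m)$ and $\theta_0=(\delta\iota(\xi),-m^{-1/2}\log\rho)$, padded with zeros. The product of their norms is at most $2\log\rho\le D$. The optimal revenue is $1/2$ per period.

Let
$$M=\min\{\lfloor\delta^{-2}\rfloor,\lfloor T/8\rfloor\},\qquad T'=\min\{T,\lfloor M\rho/(100K)\rfloor\}.$$
Then $T'\ge8M$ and $T'\gtrsim\min\{T,\ d^2\rho/(K\Lambda^4)\}$.

**Lemma 9.** *For $k\le M$ and $i\in[m]$, the probability that a $k$th purchase occurs by time $T'$ and its word agrees with $\xi$ at position $i$ is at most $4/Q$.*

Call a product *good* if its word agrees with $\xi$ in more than $128m/Q$ positions. By Lemma 9 and Markov's inequality, the first $M$ purchases up to time $T'$ include at most $M/32$ good products in expectation. Every other product has weight at most $e/\rho$. Such products are therefore bought at most $T'Ke/\rho\le M/32$ times in expectation.

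Let $P$ be the number of purchases by time $T'$. We have shown that $\mathbb E\min\{P,M\}\le M/16$. Hence $\Pr(P\ge M)\le1/16$, and $\mathbb EP\le M+T'/16\le3T'/16$. The regret is at least $T'/2-3T'/16=5T'/16$, which proves (b). $\square$

## 5 The computational subproblems

**Proposition 1.** *In the real-arithmetic model, Algorithm 1 has a randomized implementation that runs in time polynomial in $d,N,K,T$ and $\nu B$ and satisfies Theorem 1.*

*Proof.* We treat the steps in turn.

*Steps 1 and 3.* On $\mathcal E$, the convex set $\Theta_t$ has a separation oracle and contains a ball of radius $Be^{-L}$. The number $\underline\ell$ and the widths are values of convex programs, and only constant accuracy is needed. We cap all running times at their bounds on $\mathcal E$, which costs $O(1)$ regret.

*Step 2.* The density of $\mu_t$ is log-concave, and its logarithm varies by at most $2\nu BT$. It can therefore be sampled in polynomial time to inverse-polynomial total variation error (Lovász and Vempala, 2006). Average $100dT^2$ samples. By Markov's inequality, with probability $1-O(T^{-2})$ the average is within $0.1$ standard deviations of the mean in every direction. A one-dimensional log-concave density with unit variance is at most $1$ (Lovász and Vempala, 2007). Each halfspace containing the average then has mass at least $1/e-0.1>1/4$. Failures add $O(1/T)$ to (3), which is the only place where centrality is used.

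*Step 4.* We use the following result of Zhao and Freund (2023). Consider minimizing, over a compact convex set, a linear function of range $R$ plus a $\vartheta$-logarithmically homogeneous self-concordant barrier composed with a linear map. From initial optimality gap at most $\Delta\ge2$, the Frank–Wolfe method reaches Frank–Wolfe gap $\tau$ in $O((\Delta+\vartheta+R)\log\Delta+(\vartheta+R)^2/\tau)$ iterations.

Apply this to $-(d'/\varepsilon_t)\Phi$, with $\vartheta=2d'$, $R\le3d'\sqrt T$ and $\tau=d'/(2K)$. The output satisfies (2), and each iteration solves a linear program over $\mathcal Y$. For $|S|\le K$, let $y^S=(1,\mathbf 1_S)/\hat W(S)\in\mathcal Y$. Start from the average of the points $y^S$ with $|S|\le1$. This point dominates $y'/(N+1)$ coordinatewise for every $y'\in\mathcal Y$, so its optimality gap is at most $R+2d'\log(N+1)$.

*Step 5.* Extend $\hat W$ to the affine function $\hat W(x)=1+\sum_j\hat u_jx_j$. In dependent rounding, multiply the probability of each move $x\to x'$ by $\hat W(x')/\hat W(x)$. The new probabilities sum to one because moves preserve expectations. The factors telescope, so after at most $N$ moves the output has law exactly $q_t$. $\square$

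## 6 Conclusion and future directions

We determined the order of the minimax regret for assortment optimization with changing contexts and attained it in polynomial time. The governing quantity is $K/\rho$, the least total attraction that a full assortment can have. When it is large, the main term shrinks. When it is small, its reciprocal sets the length of the burn-in.

Several questions remain. The burn-in term is determined only up to logarithms, and only for $d\gtrsim\log^2(\rho/K)$. We do not know whether the term $d^2L\log(2+\nu B)$ in Theorem 1(a) can be removed when $\rho\le K$ is unknown. Finally, posterior sampling is far slower than the online updates of Lee and Oh, and a cheaper estimator satisfying (3) would be useful.

# Supplementary material

## A Proofs of technical lemmas for Theorem 1 (upper bound)

### A.1 Proof of Lemma 1

Write $\Delta_t(\theta)=\ell_t(\theta)-\ell_t(\theta_0)$. Given the past and $S_t$, the mean of $\sqrt{p_{\theta,t}(i_t|S_t)/p_{\theta_0,t}(i_t|S_t)}$ is $1-H_t^2(\theta|S_t)/2$. So for fixed $\theta$,
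$$\exp\Big\{\tfrac12\sum_{s\le t}H_s^2(\theta|S_s)-\tfrac12\Delta_t(\theta)\Big\}$$
is a nonnegative supermartingale starting at $1$.

The ball $\Theta_0$ has a $1/(\nu T)$-net with at most $(1+2\nu BT)^d\le e^{dL}$ points. Since $\|\nabla_\theta\log p_{\theta,s}\|_2\le2\nu$, both $\Delta_t$ and $\sum_{s\le t}H_s^2(\cdot|S_s)$ are $2\nu T$-Lipschitz. Ville's inequality and a union bound give an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $t$ and $\theta\in\Theta_0$,
$$\sum_{s\le t}H_s^2(\theta|S_s)\le\Delta_t(\theta)+2dL+2\log T+4\le\Delta_t(\theta)+8dL.\tag{S1}$$
In particular, $\ell_t(\theta_0)\le\min_{\Theta_0}\ell_t+8dL$.

Every $\theta$ in $\mathcal B:=\theta_0+e^{-L}(\Theta_0-\theta_0)\subseteq\Theta_0$ satisfies $\nu\|\theta-\theta_0\|_2\le1/T$, and hence $|\Delta_t(\theta)|\le2$. Such a $\theta$ meets all constraints of Step 1, including the clipping constraints under (A2). This proves the first claim. The second follows from (S1), because $\Delta_{t-1}\le10dL+1$ on $\Theta_t$. $\square$

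### A.2 Proof of Lemma 2

Let
$$Z_t=\frac{\int_{\Theta_t}e^{-\Delta_t/2}\,\mathrm d\theta}{\int_{\Theta_t}e^{-\Delta_{t-1}/2}\,\mathrm d\theta},$$
with $Z_t=1$ if $\Theta_t$ has zero volume. Given the past and $S_t$, the mean of $Z_t$ is $1-h_t/2$. Thus $G=\prod_tZ_te^{h_t/2}$ satisfies $\mathbb EG\le1$.

The sets $\Theta_t$ decrease, so on $\mathcal E$,
$$\prod_tZ_t\ge\frac{\int_{\mathcal B}e^{-\Delta_T/2}\,\mathrm d\theta}{\mathrm{vol}(\Theta_0)}\ge e^{-dL-1}.$$
On $\mathcal E\cap\{G\le T\}$ this gives $\sum_th_t\le2(\log T+dL+1)\le6dL$. The complement has probability at most $2/T$, and $\sum_th_t\le2T$ always. $\square$

### A.3 Proof of Lemma 3

Let $p=p_{\theta_0,t}(\cdot|S)$, and let $\|\cdot\|$ be the norm of $L^2(p)$. Put $X_j(\theta)=\sqrt{p_{\theta,t}(j|S)/p_j}$ and $\hat X=X(\hat\theta)$. With $h=\mathbb E_\mu\|X-1\|^2$, we must show $\|\hat X-1\|^2\lesssim h$. This is immediate if $h>1/64$, so assume $s:=4\sqrt h\le1/2$.

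Let $m>0$ be a median of $\hat X$ under $p$. Draw $\theta\sim\mu$, and independently draw $k$ from $p$ conditioned on $\hat X_k\le m$. Then $\mathbb E(X_k-1)^2\le2h$, so $\Pr(|X_k-1|>s)\le1/8$.

For fixed $j$ and $k$, the set $\{\theta:X_j/X_k\ge\hat X_j/\hat X_k\}$ is either all of $\mathbb R^d$ or a closed halfspace containing $\hat\theta$. Its mass is therefore at least $1/4$. Hence, for each $j$, we have $X_j\ge(1-s)\hat X_j/m$ with probability at least $1/8$. It follows that
$$\big\|\big((1-s)\hat X/m-1\big)_+\big\|^2\le8h.$$
Conditioning instead on $\hat X_k\ge m$ and using the opposite halfspaces gives
$$\big\|\big(1-(1+s)\hat X/m\big)_+\big\|^2\le8h.$$
For every $x\ge0$,
$$|x-1|\le2\big((1-s)x-1\big)_++\big(1-(1+s)x\big)_++3s.$$
Therefore $\|\hat X/m-1\|\le3\sqrt{8h}+12\sqrt h\le21\sqrt h$.

Finally, $\|\hat X\|=1$, so $\|\hat X-\hat X/m\|=|1-1/m|\le\|\hat X/m-1\|$. Thus $\|\hat X-1\|\le42\sqrt h$. $\square$

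### A.4 Proof of Lemma 4

We drop the index $t$. Expectations in this proof are over $S\sim q^0$. Write $S_0=S\cup\{0\}$, $W(S)=1+\sum_{j\in S}u_j$ and $\tau_S=\sqrt{\hat W(S)/W(S)}$. By the definition of $q$,
$$\bar WI=\mathbb EJ(S),\qquad\text{where}\quad J(S)=\sum_{j\in S_0}\big(\sqrt{\hat u_j}-\tau_S\sqrt{u_j}\big)^2.\tag{S2}$$

The covariance matrix of the rounded vector, dummy entry included, has nonpositive off-diagonal entries and zero row sums. It is therefore at most twice its diagonal in the semidefinite order. So for all real $\beta_j$,
$$\mathrm{Var}\Big(\sum_{j\in S}\beta_j\Big)\le2\sum_{j\ge1}x_j\beta_j^2.\tag{S3}$$
Let $V=V(S)=\min_c\sum_{j\in S_0}a_j(f_j-c)^2$, with minimizer $c_S$.

*Step 1: $J\ge\min\{1,V\}/30$.* Put $c=-2\log\tau_S$. If $|c|>1$, the term $j=0$ of $J$ is at least $(1-e^{-1/2})^2>0.15$. If $|c|\le1$, use
$$(\sqrt\alpha-\sqrt\beta)^2\ge\tfrac14\min\{\alpha,\beta\}\log^2(\alpha/\beta).$$
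By (4), $\min\{\hat u_j,\tau_S^2u_j\}\ge a_j/e^2$. Hence $J\ge(4e^2)^{-1}\sum_{j\in S_0}a_j(f_j-c)^2\ge V/30$.

*Step 2: $\mathbb EV\ge\bar V/66$.* Define
$$A=\sum_{j\in S_0}a_j,\qquad Z=\sum_{j\in S_0}a_j(f_j-\bar f)=A(c_S-\bar f),\qquad Y=\sum_{j\in S_0}a_j(f_j-\bar f)^2=V+Z^2/A.$$
Then $\mathbb EY=\bar V$ and $\mathbb EZ=0$, and (S3) gives $\mathbb EZ^2\le2\bar V$.

The term $j=0$ of $V$ shows that $c_S^2\le V$. Since $a_j\le1\le A$, (S3) also gives $\mathbb EA^2\le3(\mathbb EA)^2$. As $\bar f=\mathbb E[Ac_S]/\mathbb EA$, the Cauchy–Schwarz inequality yields $\bar f^2\le3\mathbb EV$.

Considering $A\ge4$ and $A<4$ separately, we get $Z^2/A\le Z^2/4+8c_S^2+8\bar f^2$. Taking expectations, $\bar V\le33\,\mathbb EV+\bar V/2$.

*Step 3: truncation.* The number $\bar f$ is a convex combination of the $f_j$ with $a_j>0$. So $a_j(f_j-\bar f)^2$ is at most $4$ under screening. Under clipping, for $j\ge1$, it is at most $(2+4\log\rho)^2/\rho\le15$. By (S3), $\mathbb EV^2\le\mathbb EY^2\le\bar V^2+30\bar V$. For $\bar V>0$, the Cauchy–Schwarz inequality now gives
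$$\mathbb E\min\{1,V\}\ge\mathbb E\frac V{1+V}\ge\frac{(\mathbb EV)^2}{\mathbb EV+\mathbb EV^2}\ge\frac{\bar V}{66^2(31+\bar V)}.$$
With (S2) and Step 1, this proves the lemma. $\square$

### A.5 Proof of Lemma 5

We drop the index $t$, except in $\gamma_t$, and write $R^*=R(S^*)$ and $W^*=W(S^*)$. Put $b_j=(\varepsilon/d')\,a_j\phi_j^\top M(y)^{-1}\phi_j$, with $b_j=0$ if $a_j=0$. Then $\sum_{j\ge0}y_jb_j=\varepsilon$. The gradient $g=\nabla\Phi(y)$ has entries
$$g_0=\varepsilon\bar W+b_0,\qquad g_j=r_j\hat u_j+b_j+\tfrac2K\mathbf 1\{j\in U\}.$$
Define the level $z$ and the scores $\sigma_j$ by
$$z=\max_{|S|\le K}\frac{g_0+\sum_{j\in S}g_j}{\hat W(S)},\qquad\sigma_j=g_j-z\hat u_j.$$
It follows that
$$g_0+\max_{|S|\le K}\sum_{j\in S}\sigma_j=z.\tag{S4}$$

*Step 1: the policy earns nearly $z$.* The ratio defining $z$ equals $\langle g,y^S\rangle$, where $y^S=(1,\mathbf 1_S)/\hat W(S)\in\mathcal Y$. By (2),
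$$z\le\langle g,y\rangle+\frac\varepsilon{2K}\le\sum_{j\ge1}r_j\hat u_jy_j+\frac2K\sum_{j\in U}y_j+3\varepsilon.$$
The first sum is the expected revenue of $q$ under $\hat\theta$. It exceeds $\mathbb E_qR(S)$ by at most $\sqrt I\le\varepsilon+I/\varepsilon$. For the second sum, the inequality $p_{\hat\theta}(0|S)\le2p_{\theta_0}(0|S)+2H^2(\hat\theta|S)$ gives
$$\sum_{j\in U}y_j=\mathbb E_q\big[|S\cap U|\,p_{\hat\theta}(0|S)\big]\le2\mathbb E_q\big[|S\cap U|\,p_{\theta_0}(0|S)\big]+2KI.$$
Since $I\le2I/\varepsilon$, it remains to prove
$$R^*-z\lesssim I/\varepsilon+\min\{\gamma_t,\ d\gamma_t^2I/\varepsilon\}.\tag{S5}$$

*Step 2: reductions.* We may assume $R^*>z$. Then $\varepsilon\bar W\le g_0\le z<1$. If $\bar WI\ge c_1$, then $I/\varepsilon\ge c_1$ and (S5) is immediate. So assume $\bar WI<c_1$. By Lemma 4 and the term $j=0$ of $\bar V$,
$$\bar f^2\le\bar V\le\bar WI/c_1<1.\tag{S6}$$

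Every $j\in S^*$ has $r_j\ge R^*$, since otherwise removing it would raise the revenue. For $j\in S^*$, put $w_j=r_j-z\in(0,1)$ and $s_j=\hat u_jw_j$, so that $0<s_j\le\sigma_j$. By (S4), $\sum_{j\in S^*}\sigma_j\le z-\varepsilon\bar W<1$. Hence
$$W^*(R^*-z)=\sum_{j\in S^*}u_jw_j-z\le\sum_{j\in S^*}(u_jw_j-\sigma_j)-\varepsilon\bar W.\tag{S7}$$
Split $S^*$ into $F=\{j\in S^*:\sigma_j>2/K\}$ and $F'=S^*\setminus F$. The bonus $2/K$ ensures that $F'\cap U=\emptyset$.

*Step 3: products with high scores.* Let $\lambda$ be the $K$th largest of the numbers $(\sigma_j)_+$, or $0$ if $N<K$. Then (S4) reads
$$z=g_0+K\lambda+\sum_{j\ge1}(\sigma_j-\lambda)_+,$$
so $\lambda<1/K$. Also $\sum_{j\ge1}x_j\sigma_j\le K\lambda+\sum_{j\ge1}x_j(\sigma_j-\lambda)_+$. Consequently,
$$\sum_{j\ge1}(1-x_j)(\sigma_j-\lambda)_+\le z-g_0-\sum_{j\ge1}x_j\sigma_j=\bar W\big(z-\langle g,y\rangle\big)\le\frac{\varepsilon\bar W}{2K}<\frac1{2K}.$$
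Thus $\sum_{j\in F}(1-x_j)\le1/2$, and $q^0(F\subseteq S)\ge1/2$.

By (S2), some $S\supseteq F$ has $J(S)\le\omega^2$, where $\omega:=\sqrt{2\bar WI}\le1/2$. Put $\alpha=\sum_{j\in F}u_jw_j$ and $\hat\alpha=\sum_{j\in F}s_j\le1$. Using $w_j\le1$ and the triangle inequality,
$$\omega^2\ge(1-\tau_S)^2+\sum_{j\in F}w_j\big(\sqrt{\hat u_j}-\tau_S\sqrt{u_j}\big)^2\ge(1-\tau_S)^2+\big(\sqrt{\hat\alpha}-\tau_S\sqrt\alpha\big)^2.$$
So $\sqrt\alpha\le(\sqrt{\hat\alpha}+\omega)/(1-\omega)\le\sqrt{\hat\alpha}+4\omega$. Squaring,
$$\sum_{j\in F}(u_jw_j-\sigma_j)\le\alpha-\hat\alpha\le16\omega\lesssim\sqrt{\bar WI}.\tag{S8}$$
The barrier $\log y_0$ cancels a term of this size, because
$$C\sqrt{\bar WI}-\varepsilon\bar W\le C^2I/(4\varepsilon).\tag{S9}$$
If $F'=\emptyset$, then (S7)–(S9) and $W^*\ge1$ prove (S5).

*Step 4: products with low scores.* Now let $F'\ne\emptyset$. Each $j\in F'$ has $a_j>0$ and $s_j+b_j=\sigma_j\le2/K$. By (4),
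$$R^*-z\le w_j\le\min\{1,\ 2/(K\hat u_j)\}\le2e\gamma_t.\tag{S10}$$
So it suffices to show $R^*-z\lesssim(1+d\gamma_t^2)I/\varepsilon$.

Put $\psi=(\theta_0-\hat\theta,-\bar f)$ and $\delta_j=f_j-\bar f=\phi_j^\top\psi$. By (S6), $\psi^\top M(y)\psi=\bar V/\bar W\lesssim I$. The Cauchy–Schwarz inequality gives, for $j\in F'$,
$$\delta_j^2\le\frac{Cd\,b_jI}{\varepsilon a_j}.\tag{S11}$$

Suppose first that $|\delta_j|>2$ for some $j\in F'$. This cannot happen under screening, where $|f_j|\le1$ and $|\bar f|\le1$. Under clipping, $b_j/a_j\le2\rho/K=2\gamma_t$, so (S11) gives $d\gamma_tI/\varepsilon\gtrsim1$. Then (S10) yields $R^*-z\lesssim d\gamma_t^2I/\varepsilon$, as required.

Otherwise $e^{\delta_j}\le1+4|\delta_j|$ for all $j\in F'$. By (S11) and the inequality of arithmetic and geometric means,
$$u_jw_j=e^{\bar f}s_je^{\delta_j}\le e^{\bar f}\big(s_j+4s_j|\delta_j|\big)\le e^{\bar f}\sigma_j+\frac{CdI}\varepsilon\cdot\frac{s_j^2}{a_j}.\tag{S12}$$

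We claim that every $j\in F'$ satisfies
$$s_j^2/a_j\le4\gamma_t^2\max\{a_j,1/K\}.$$
If $Ka_j\ge1$, then $s_j\le2/K\le2\gamma_ta_j$, which gives the claim. If $Ka_j<1$, we are in the screening version with $\gamma_t=1$ and $a_j=\hat u_j\ge s_j$, so $s_j^2/a_j\le2/K$.

By (4) and $|F'|\le K$, the claim implies $\sum_{j\in F'}s_j^2/a_j\le4e\gamma_t^2W^*$. Sum (S12) over $F'$, and use $\sum_{j\in F'}\sigma_j\le1$ together with (S6). This gives
$$\sum_{j\in F'}(u_jw_j-\sigma_j)\le2|\bar f|+\frac{Cd\gamma_t^2W^*I}\varepsilon\lesssim\sqrt{\bar WI}+\frac{d\gamma_t^2W^*I}\varepsilon.$$
Insert this bound and (S8) into (S7), apply (S9), and divide by $W^*\ge1$. We obtain $R^*-z\lesssim(1+d\gamma_t^2)I/\varepsilon$. $\square$

### A.6 Proof of Lemma 6

Put $\bar\rho=\max\{\rho,K\}$ and $\omega_s=p_{\theta_0,s}(0|S_s)/\bar\rho$. Fix $\theta$ and $s$, and let $k_j=v_{sj}^\top(\theta-\theta_0)$. The likelihood ratio at outcome $j$ is $e^{k_j-c}$ for some $c$ that does not depend on $j$. We use $(1-e^{x/2})^2\ge0.15\min\{1,x^2\}$, $u_{sj}\ge1/\bar\rho$ and $|S_s|\le\bar\rho$ to get
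$$H_s^2(\theta|S_s)\ge0.15\,\omega_s\sum_{j\in S_s}\Big[\min\{1,c^2\}+\min\{1,(k_j-c)^2\}\Big]\ge\frac{\omega_s}{14}\sum_{j\in S_s}\min\{1,k_j^2\}.$$

Work on $\mathcal E$. For each $j\in S_t\cap U_t$ there is $\theta\in\Theta_t$ with $|v_{tj}^\top(\theta-\theta_0)|\ge1/4$. Call $\psi=4(\theta-\theta_0)$ the *witness* of $(t,j)$. It satisfies $\|\psi\|_2\le8B$ and $|v_{tj}^\top\psi|\ge1$. By Lemma 1 and $\omega_t|S_t|\le1$,
$$\sum_{s\le t}\omega_s\sum_{i\in S_s}\min\{1,(v_{si}^\top\psi)^2\}\le\beta:=CdL.\tag{S13}$$

Fix an integer $n$. List the vectors $v_{tj}$ with $j\in S_t\cap U_t$ in time order, repeating each $\lfloor n\omega_t\rfloor$ times. Place each listed vector, with witness $\psi$, in the first of a sequence of buckets whose current contents satisfy $\sum_{v'}(v'^\top\psi)^2<1$. A bucket failing this test has $\sum_{v'}\min\{1,(v'^\top\psi)^2\}\ge1$. By (S13), at most $n\beta$ buckets fail, so at most $n\beta+1$ buckets are ever used.

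For a given bucket, let $G=(8B)^{-2}\mathrm{Id}+\sum_{v'}v'v'^\top$. When $v$ is added with witness $\psi$, we have $\psi^\top G\psi\le2$ and $|v^\top\psi|\ge1$. Hence $v^\top G^{-1}v\ge1/2$, and $\det G$ grows by a factor of at least $3/2$. A bucket of size $k$ therefore satisfies
$$(3/2)^k\le(1+64\nu^2B^2k/d)^d,$$
which gives $k\lesssim d\log(2+\nu B)$.

The list thus has length at most $C(n\beta+1)\,d\log(2+\nu B)$. Dividing by $n$ and letting $n\to\infty$ gives $\sum_t\omega_t|S_t\cap U_t|\lesssim d^2L\log(2+\nu B)$. $\square$

## B Proofs of technical lemmas for Theorem 2 (lower bound)

Both testing arguments use one identity. If $p'$ arises from an MNL law $p$ by adding $k_j$ to the log-weight of each outcome $j$, then
$$\mathrm{KL}(p\|p')=\log\mathbb E_pe^{k}-\mathbb E_pk.\tag{S14}$$

### B.1 Proof of Lemma 7

The entries of each $\vartheta_k$ are at most $1/2$ in absolute value. So $\|\theta_0\|_2\le\sqrt{5m/4}$ and $\|v\|_2\le\frac32\cdot3^n\|x\|_2+|b|/\sqrt m$. Therefore
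$$\|\theta_0\|_2\|v\|_2\le\tfrac23\,3^n\sqrt n\,\min\{\sqrt d,\ d/\sqrt T\}+2\log\rho.$$
The minimum is at most $D^{3/4}T^{-1/4}$. When $d\le D$, bound it by the geometric mean of its two arguments. When $d\le T^{1/4}$, use the second argument and $D\ge1$. Finally, $3^n\sqrt n\le5^n\le(DT)^{1/4}$, so the right-hand side is at most $2D/3+D/3=D$. $\square$

### B.2 Proof of Lemma 8

Compare two arrays that differ only in $\xi_{ki}$. They produce the same features in phases $1,\dots,k$. In phase $l\le k$, their log-weights differ by at most $2\cdot3^{l-k}\delta$, and they differ in at most $n_1$ periods.

By (S14) and Hoeffding's lemma, each such period contributes at most $2\cdot9^{l-k}\delta^2$ to the divergence. By the chain rule, the laws of the history through phase $k$ have divergence at most $\frac94n_1\delta^2\le\frac14$. Pinsker's inequality bounds their total variation distance by $1/2$. Any guess therefore has average error at least $1/4$ over the pair. Averaging over all pairs proves the lemma. $\square$

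### B.3 Proof of Lemma 9

Condition on all coordinates of $\xi$ other than the $i$th. Stop the process at time $T'$ or at the $M$th purchase, whichever comes first. Let $P_a$ be the law of the stopped history when $\xi_i=a$. Let $P_0$ be its law when the $i$th block of $\theta_0$ is set to zero.

Passing from $P_0$ to $P_a$ multiplies the weights of products with $x_i=a$ by $e^\delta$. Suppose that, in some period, these products have total purchase probability $\pi$ under $P_0$. By (S14) and $\delta\le1$, that period contributes
$$\log\big(1+\pi(e^\delta-1)\big)-\pi\delta\le\pi\delta^2$$
to the divergence. Summing over periods and over $a$,
$$\sum_{a\in[Q]}\mathrm{KL}(P_0\|P_a)\le\delta^2\,\mathbb E_{P_0}[\text{number of purchases}]\le\delta^2M\le1.$$

Let $E_a$ be the event that the $k$th purchase occurs and has $x_i=a$. These events are disjoint. Since $\big(\sqrt{P_a(E_a)}-\sqrt{P_0(E_a)}\big)^2\le H^2(P_0,P_a)\le\mathrm{KL}(P_0\|P_a)$,
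$$\frac1Q\sum_aP_a(E_a)\le\frac2Q\sum_a\big[P_0(E_a)+\mathrm{KL}(P_0\|P_a)\big]\le\frac4Q.\qquad\square$$
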